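\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\xS}{x_{\mathtt S}}
\newcommand{\xI}{x_{\mathtt I}}
\newcommand{\xE}{x_{\mathtt E}}
\newcommand{\xU}{x_{\mathtt U}}
\newcommand{\xT}{x_{\mathtt T}}

\begin{document}
\title{Optimal Use of a Test Stockpile in an Epidemic with Age of Infection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A health authority with a finite stockpile of tests must decide when to use them. This paper gives exact answers in the Kermack--McKendrick model, where infectiousness depends on the time since infection. The outbreak is assumed to start from exponential growth, the testable population to have constant size, and the tests to detect infections of all ages equally well. Daily testing capacity is unrestricted. Two policies are studied. The holding strategy for testing (HOST) tests only as needed to keep the undetected infectious population below a cap. It is proved to be the unique minimizer of the epidemic peak for every stockpile if the infectiousness profile is log-concave, and for every large stockpile if the profile has bounded support and bounded variation. The late allocation strategy for testing (LAST) follows HOST and then spends all remaining tests at once. For log-concave profiles, it is proved to be the unique minimizer of the total number of infections under any stockpile and any attainable cap. This determines the whole trade-off between tests, peak and final size for a class that includes SEIR and Erlang stage models. In this class, constant testing rates can be worse than the optimum by an unbounded factor.
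\end{abstract}

\section{Introduction}

Over one weekend in the autumn of 2020, Slovakia tested more than three million people for SARS-CoV-2 \cite{pavelka}. Other countries spread their tests over months. Choosing between such schedules is an optimal control problem. Niazi et al.\ \cite{niazi2021,niazi2020} posed it in their SIDUR model and proposed two constant testing rates: BEST, which halts the growth of the epidemic, and COST, which lowers the peak with a limited stockpile. They ended by asking for a time-varying rate that minimizes the peak, the cumulative number of infections, or both.

Several related problems have been solved for the SIR model. The closest result is that of Acemoglu et al.\ \cite{acemoglu}: the cheapest way to keep undetected infections below a cap is to wait until they reach it, hold them there, and stop at herd immunity. The same shape is optimal for contact reduction \cite{miclo,molina2022} and for a class of planar systems \cite{molina2023}. With an intervention of limited duration, one should hold and then suppress \cite{morris}. The final size has been minimized by isolation in \cite{hansen}, by lockdown in \cite{bliman,britton}, and by distancing under a peak constraint in \cite{sereno}. These results concern dynamics in the plane, with no latent period and memoryless recovery. For richer models there are existence results, optimality conditions and numerical solutions \cite{donofrio,azmi,grundel}. We know of no exact solution of the stockpile problem with latency, even for SEIR.

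In this paper, we solve the problem in the infinite-dimensional model of Kermack and McKendrick \cite{km}, under Assumption~\ref{as} below. Its main restrictions are an exponentially growing start, a testable population of constant size, and a test sensitivity that does not depend on the age of infection. The argument rests on one observation. Such tests thin all chains of transmission by the same factor. Once this factor is divided out, a policy that slows the depletion of susceptibles leaves a \emph{larger} epidemic to be tested away. This reversal of order replaces phase-plane arguments.

We obtain two main results. Theorem~\ref{thm:host} shows that the holding strategy (HOST) uniquely minimizes the peak. It covers all log-concave infectiousness profiles and, for large stockpiles, all profiles of bounded support and variation. Theorem~\ref{thm:last} shows, for log-concave profiles, that the late allocation strategy (LAST) uniquely minimizes the final size under joint constraints on the peak and the stockpile. This strategy ends with an instantaneous round of mass testing, so it needs unrestricted daily capacity.

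Section~\ref{sec:model} presents the model. Sections~\ref{sec:host} and~\ref{sec:last} treat the two policies. Section~\ref{sec:eval} compares them with COST and relaxes the assumptions in two special cases: SIDUR with its exact testable population, and SEIR with tests that miss latent infections. Section~\ref{sec:conc} concludes.

\section{Model Design}\label{sec:model}

\subsection{Model Equations}

Let $\xS(t)$ be the number of susceptible people in a population of size $N$, let $j(t)$ be the incidence, and let $\xI(t)$ be the number of undetected infected people, weighted by infectiousness. A person infected $a$ days ago contributes on average $A(a)$ to $\xI$, unless a test has led to their isolation. We call $A$ the \emph{profile}. With a constant infection rate $\beta$, the model for $t\ge0$ is
\begin{equation}\label{eq:model}
-\dot x_{\mathtt S}=j=\frac{\beta}{N}\xS\xI,\qquad
\xI(t)=\int_0^\infty A(a)\,e^{-(V(t)-V(t-a))}\,j(t-a)\,da .
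\end{equation}
Here $V(t)=\int_0^t u/\xT$, where $u$ is the number of tests per day and $\xT$ is the size of the testable population.

\begin{Assumption}\label{as}
\begin{enumerate}[(i)]
\item The profile is bounded and integrable. It is positive on an interval $(0,a_1)$, where $a_1\le\infty$, and zero beyond it.
\item The testable population contains all undetected infected people and has constant size $\xT$. A test detects infections of all ages equally well.
\item With $s_0=\beta\xS^0/N$, we have $R_0:=s_0\int A>1$. For $t<0$, the incidence is $j(t)=s_0\xI^0e^{rt}$, where $\xI^0>0$ and $r>0$ solves $s_0\int A(a)e^{-ra}da=1$.
\end{enumerate}
\end{Assumption}

For $A(a)=e^{-\gamma a}$, this is SIDUR under the approximation $\xT\approx(1-\theta)N$ used for COST in \cite{niazi2021}, where $\theta$ is the testing specificity parameter.

A function is \emph{log-concave} if its logarithm, with values in $[-\infty,\infty)$, is concave. We use Pr\'ekopa's theorem \cite{prekopa}: the convolution of two log-concave functions, when finite, is log-concave. It shows that $A$ is log-concave for SEIR, and for any series of exponential latent stages followed by exponential stages of equal infectiousness. Gamma and Weibull profiles with shape at least one are also log-concave.

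\subsection{Control Input and Objectives}

A \emph{policy} is a non-decreasing, right-continuous function $V$ that vanishes for $t<0$. A jump of $V$ is a \emph{sweep}, the idealization of a short round of mass testing. A stockpile of $r_{\max}$ tests imposes
\[
V(\infty)\le B:=r_{\max}/\xT .
\]
The \emph{peak} of a policy is $\sup_{t\ge0}\xI(t)$. Its \emph{final size} is $\xS^0-\xS(\infty)$.

\subsection{Partial Solution of the Model}

Following \cite{niazi2021}, introduce the infection time $\xi(t)=\int_0^t\xI$, with inverse $t(\cdot)$, and put $\xi=0$ for $t\le0$. Define
\[
s(\xi)=s_0e^{-\beta\xi/N},\qquad J(\xi)=\int_0^\xi s .
\]
Then $j=s(\xi)\xI$ and $\xS=\xS^0-J(\xi)$. Minimizing the final size therefore means minimizing $\xi_\infty:=\xi(\infty)$. Herd immunity is reached at the value $\xi_h$ where $s(\xi_h)\int A=1$.

Set $Y=e^V\xI$ and $Z=e^Vj$. The model becomes
\begin{equation}\label{eq:Y}
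Y=A*Z,\quad Z=s(\xi)Y\quad(t\in\mathbb R),\qquad \dot\xi=e^{-V}Y\quad(t>0),
\end{equation}
with $Y=\xI^0e^{rt}$ for $t\le0$. The control has left the renewal equation.

We use the following standard facts. A linear Volterra equation with a bounded non-negative kernel and non-negative forcing has a non-negative solution, by its Neumann series. By contraction, \eqref{eq:Y} has a unique continuous solution, which is global because $0<Y\le\xI^0e^{rt}$. By Gr\"onwall's inequality, the solution on a bounded interval depends continuously on $e^{-V}\in L^1$. The same arguments apply to the feedback laws below, which are locally Lipschitz in the past of $Y$ for the uniform norm.

Finally, let
\[
W(a)=\int_a^\infty A,\qquad K=W*Z,\qquad F(\eta)=K(0)+W(0)J(\eta)-\eta .
\]
The quantity $e^{-V}K$ is the infectiousness that the undetected cases have yet to exert. Note that $F'>0$ before $\xi_h$ and $F'<0$ after it.

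\begin{Proposition}\label{prop:basic}
\begin{enumerate}[(i)]
\item Every policy satisfies $\xi(t)\le\xi^0(t)$ for all $t$, where $\xi^0$ corresponds to $V\equiv0$.
\item If two policies satisfy $\xi\le\tilde\xi$ on $[0,T]$, then $Y\ge\tilde Y$ and $K\ge\tilde K$ on $[0,T]$. If also $Y(T)=\tilde Y(T)$ or $K(T)=\tilde K(T)$, then $V=\tilde V$ on $[0,T)$.
\item If $\int A(a)s(\xi(T-a))\,da<1$, then $\sup Y=\max_{[0,T]}Y$.
\item For a bounded policy, $K(t)\to0$, $\ \xi_h<\xi_\infty\le K(0)+W(0)\xS^0$, and
\begin{equation}\label{eq:K}
K(t)=K(0)+\int_0^{\xi(t)}F'(\eta)\,e^{V(t(\eta))}\,d\eta .
\end{equation}
In particular, the hypothesis of (iii) holds for large $T$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Let $f(t)=\int_t^\infty A(a)j(t-a)\,da$, so that $\int_0^\infty f=K(0)$. Bounding the exponential in \eqref{eq:model} by one and integrating gives
\begin{equation}\label{eq:xi}
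\xi(t)\le\int_0^tf+\int_0^tA(t-t')J(\xi(t'))\,dt',
\end{equation}
with equality for $\xi^0$. As $J$ is increasing and Lipschitz, Gr\"onwall's inequality shows that the positive part of $\xi-\xi^0$ vanishes.

(ii) The difference $Y-\tilde Y$ is zero for $t\le 0$ and solves
\[
Y-\tilde Y=A*\big[s(\xi)(Y-\tilde Y)\big]+A*\big[(s(\xi)-s(\tilde\xi))\tilde Y\big].
\]
The last term is non-negative on $[0,T]$. Hence $Y\ge\tilde Y$, $Z\ge\tilde Z$ and $K\ge\tilde K$ there. Since $A$ and $W$ are positive on $(0,a_1)$, either equality at $T$ forces $Z=\tilde Z$ on $[T-a_1,T]\cap[0,T]$. Both factors of $Z$ are ordered, so $\xi=\tilde\xi$ and $Y=\tilde Y$ on this interval. Repeating the argument backwards covers $[0,T]$, and $e^{-V}=\dot\xi/Y$ gives $V=\tilde V$.

(iii) The integral is non-increasing in $T$. If $Y(t)=\max_{t'\le t}Y(t')$ at some $t\ge T$, then \eqref{eq:Y} gives $Y(t)<Y(t)$.

(iv) We have $\dot K=W(0)Z-Y=F'(\xi)e^V\dot\xi$, which is \eqref{eq:K}. The upper bound on $\xi_\infty$ follows from \eqref{eq:xi}. Since $\int_0^\infty Z\le e^{V(\infty)}\xS^0$, dominated convergence gives $K\to0$. As $K$ is positive and increases while $\xi\le\xi_h$, we get $\xi_\infty>\xi_h$.
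\end{proof}

\section{Holding Strategy for Testing}\label{sec:host}

Fix a cap $M>0$ and write $|z|_+=\max\{z,0\}$. The \emph{holding strategy for testing} (HOST) is the feedback
\[
V_M(t)=\Big|\ln\frac{\max_{[0,t]}Y}{M}\Big|_+ ,\qquad B^*(M):=V_M(\infty).
\]
It tests only when $\xI=M$, and just enough to keep $\xI$ from rising. If $M<\xI^0$, it begins with a sweep. This is the reflection of $\ln\xI$ at $\ln M$ in the sense of Skorokhod \cite{skorokhod}, and for SIR it is the policy of \cite{acemoglu}. Given $M$, it requires the observation of $\xI$ but no knowledge of $A$ or $\beta$.

\begin{Theorem}\label{thm:host}
Let Assumption~\ref{as} hold, and suppose that either
\begin{enumerate}[(a)]
\item $A$ is log-concave and $M>0$ is arbitrary, or
\item $A$ has bounded support and bounded variation, and $M\le M_1$, where $M_1>0$ is a constant depending only on $A$ and the function $s$.
\end{enumerate}
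Then every policy with peak at most $M$ satisfies $V(\infty)\ge B^*(M)$, with equality only for $V=V_M$.

Moreover, for every $B>0$ in case (a), and every $B\ge B^*(M_1)$ in case (b), there is such a cap with $B^*(M)=B$. The policy $V_M$ is then the unique minimizer of the peak under the stockpile $B$.
\end{Theorem}

\subsection{A Sufficient Condition for Optimality}

Bars denote the trajectory of HOST. We say that HOST runs a \emph{single campaign} if there is $t_2<\infty$ such that $\bar Y$ is strictly increasing on $[0,t_2]$ and never exceeds $\bar Y(t_2)$. Let $t_1$ be the first time at which $\bar Y\ge M$, or $t_1=t_2$ if there is none. All testing then takes place in $[t_1,t_2]$, and $\xI=M$ on $(t_1,t_2)$.

\begin{Proposition}\label{prop:cert}
Suppose that HOST runs a single campaign. Then every policy with peak at most $M$ satisfies
\begin{equation}\label{eq:dom}
\xi\le\bar\xi\quad\text{and}\quad V\ge V_M\qquad\text{on }[0,t_2].
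\end{equation}
Moreover, $V(\infty)\ge B^*(M)$, with equality only for $V=V_M$.
\end{Proposition}

\begin{proof}
On $[0,t_1]$ we have $\xi\le\xi^0=\bar\xi$ by Proposition~\ref{prop:basic}(i). On $(t_1,t_2)$ we have $\dot\xi\le M=\dot{\bar\xi}$. Proposition~\ref{prop:basic}(ii) now gives $Me^V\ge Y\ge\bar Y$ on $[0,t_2]$. Together with $V\ge0$, this proves \eqref{eq:dom} and $V(\infty)\ge V_M(t_2)=B^*(M)$.

Suppose equality holds. If $B^*(M)=0$, both policies vanish. Otherwise $Y(t_2)\le Me^{B^*(M)}=\bar Y(t_2)$, so $V=V_M$ on $[0,t_2)$ by Proposition~\ref{prop:basic}(ii). Both policies equal $B^*(M)$ from $t_2$ on.
\end{proof}

It remains to rule out a second campaign. This is not automatic, because solutions of renewal equations can oscillate.

\subsection{Log-Concave Profiles}

\begin{Proposition}\label{prop:lc}
Let $A$ be log-concave and $0<M\le\infty$. Then HOST runs a single campaign, and $\bar\xi(t_2)\ge\xi_h$. Moreover, every policy that agrees with $V_M$ on $[0,t_2)$ satisfies $\sup Y=\bar Y(t_2)$.
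\end{Proposition}

\begin{proof}
\emph{Step 1: a log-concave auxiliary trajectory.} Replace the last equation of \eqref{eq:Y} by
\[
\dot\xi(t)=\min\Big\{M,\ \max_{[0,t]}Y\Big\}.
\]
Then $\xi$ is convex on $\mathbb R$ and tends to infinity. Hence $\sigma(t)=s(\xi(t))$ is log-concave, satisfies $\sigma\le s_0$, and equals $s_0$ for $t\le0$.

Define $Y_0=\xI^0e^{rt}$ and $Y_{n+1}=A*(\sigma Y_n)$ on $\mathbb R$. By the definition of $r$, these functions decrease with $n$ and all equal $Y_0$ for $t\le0$. Their limit solves the same linear Volterra equation as $Y$, so it is $Y$. Each $Y_n$ is log-concave by Pr\'ekopa's theorem. Thus $Y$ and $Z=\sigma Y$ are log-concave. In particular, $Z$ is locally Lipschitz and $\dot Y=A*\dot Z$ is continuous.

The proof of Proposition~\ref{prop:basic}(iii) shows that $Y$ attains its maximum. Let $t_2>0$ be the first maximizer. On $[0,t_2]$, $Y$ is strictly increasing and $\dot\xi=\min\{M,Y\}$. So the auxiliary trajectory is that of HOST up to $t_2$.

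\emph{Step 2: freezing $Z$ at $t_2$.} For $h\ge0$, put
\[
G(h)=\int_0^\infty A(a)\,Z(\min\{t_2+h-a,\ t_2\})\,da .
\]
Then $G(0)=\bar Y(t_2)$ and $G'=G_+-G_-$, where
\[
G_\pm(h)=\int_0^\infty A(a+h)\,\big|\pm\dot Z(t_2-a)\big|_+\,da .
\]
We use the sign-change argument behind Ibragimov's theorem \cite{ibragimov}. If $\dot Z(t_2-a)<0<\dot Z(t_2-b)$, then $a<b$ because $Z$ is log-concave. Log-concavity of $A$ then gives $A(b+h)A(a)\le A(a+h)A(b)$. Integrating over such pairs, we obtain
\[
G_+(h)\,G_-(0)\le G_-(h)\,G_+(0).
\]
Also $G_+(0)=G_-(0)$, since $\dot Y(t_2)=0$. If this common value is positive, then $G_+(h)\le G_-(h)$. If it is zero, then $\dot Z(t_2-a)=0$ for almost every $a<a_1$, and $G_\pm(h)=0$.

In both cases $G\le\bar Y(t_2)$. Letting $h\to\infty$ gives $W(0)\sigma(t_2)\le1$, that is, $\bar\xi(t_2)\ge\xi_h$.

\emph{Step 3: no rebound.} Now let $(Y,\xi)$ belong to any policy that agrees with $V_M$ before $t_2$. For $t\ge t_2$ we have $s(\xi(t))\le\sigma(t_2)$, and so
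\begin{align*}
Y(t)-\bar Y(t_2)&\le Y(t)-G(t-t_2)\\
&=\int_{t_2}^tA(t-t')\big[s(\xi(t'))Y(t')-\sigma(t_2)\bar Y(t_2)\big]dt'
\le s_0\|A\|_\infty\int_{t_2}^t|Y-\bar Y(t_2)|_+ .
\end{align*}
Gr\"onwall's inequality gives $Y\le\bar Y(t_2)$. This applies in particular to HOST.
\end{proof}

\subsection{General Profiles with a Small Cap}

For a small cap, the susceptible population changes slowly. Averaging over generations then takes the place of log-concavity. We need the following form of Doeblin's argument.

\begin{Lemma}\label{lem:avg}
Let $a_1<\infty$ and $c>0$. For $t\in[t_0,T]$, let $p_t\ge cA$ be a probability density on $[0,a_1]$, measurable in $t$. Let $w$ be bounded and measurable, with
\[
\Big|w(t)-\int p_t(a)w(t-a)\,da\Big|\le\varepsilon\qquad(t_0\le t\le T).
\]
Then the oscillation $\omega(t)$ of $w$ on $[t-a_1,t]$ satisfies $\omega(t)\le C\big(\varepsilon+e^{-(t-t_0)/C}\omega(t_0)\big)$, where $C$ depends only on $A$ and $c$.
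\end{Lemma}

\begin{proof}
Consider the Markov chain that jumps from $t$ to $t-a$ with density $p_t(a)$. Each jump changes the expectation of $w$ by at most $\varepsilon$. Its mean length is at least $c\int aA(a)\,da$, so the expected number of jumps needed to travel a distance $4a_1$ is bounded. Stopping the chain when it passes $t'$ shows that
\begin{equation}\label{eq:maxp}
\operatorname{osc}_{[t'-a_1,\,t]}w\le\omega(t')+C\varepsilon\qquad(t_0\le t'\le t\le t'+4a_1).
\end{equation}

Let $t\ge t_0+4a_1$. The function $A*A*A$ is continuous and positive on $(0,3a_1)$. Hence, from any starting point in $[t-a_1,t]$, the position after three jumps has a density bounded below on $[t-2a_1,t-3a_1/2]$. These laws therefore share a component of some fixed mass $\delta>0$. With \eqref{eq:maxp}, this gives
\[
\omega(t)\le(1-\delta)\big(\omega(t-4a_1)+C\varepsilon\big)+6\varepsilon .
\]
Iterate this bound, and use \eqref{eq:maxp} on the remaining interval.
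\end{proof}

\begin{Proposition}\label{prop:small}
Let $A$ have bounded support and bounded variation. There is $M_1>0$, depending only on $A$ and $s$, such that HOST runs a single campaign for every $M\le M_1$.
\end{Proposition}

\begin{proof}
We omit the bars and consider only times with $\xi\le2\xi_h$. All constants depend only on $A$ and $s$, and $M$ is taken small. Put
\[
g=\dot Y/Y,\qquad \lambda=-\tfrac{d}{dt}\ln s(\xi),\qquad p_t(a)=A(a)Z(t-a)/Y(t),
\]
and write $E_t[w]=\int p_t(a)w(t-a)\,da$. Since $\dot\xi\le M$, we have $0\le\lambda\le CM$. Convolution with $A$ maps locally bounded functions to locally Lipschitz ones. Thus $Y$, $Z$ and $\dot Y=A*\dot Z$ are locally Lipschitz, and
\begin{equation}\label{eq:g}
g(t)=E_t[g-\lambda].
\end{equation}

\emph{Step 1: the growth rate follows the Euler--Lotka root.} The function $U=rY-\dot Y$ vanishes for $t\le0$ and solves $U=A*(s(\xi)U)+A*(\lambda Z)$. So $g\le r$, and therefore $p_t\ge s(2\xi_h)e^{-ra_1}A$. As $g=r$ for $t\le0$, Lemma~\ref{lem:avg} shows that $g$ oscillates by $O(M)$ on each interval $[t-a_1,t]$.

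The identity $\int p_t=1$ now reads $s(\xi(t))\int A(a)e^{-g(t)a}da=e^{O(M)}$. The logarithm of this integral, as a function of $g\le r$, has a negative derivative bounded away from zero. Hence
\begin{equation}\label{eq:lotka}
g(t)=\rho(\xi(t))+O(M),\qquad\text{where}\quad s(\eta)\int A(a)e^{-\rho(\eta)a}da=1 .
\end{equation}
Here $\rho$ is $C^1$, $\rho'<0$ and $\rho(\xi_h)=0$. So there is a constant $D>a_1$ such that $g>0$ when $\xi\le\xi_h-DM$, and $g<0$ when $\xi=\xi_h+DM$.

\emph{Step 2: crossing the band $|\xi-\xi_h|\le DM$.} While $\xi\le\xi_h/2$, we have $g\ge c>0$ and thus $\xi\le Y/c$. So the cap is reached at a finite time $t_1$ with $\xi(t_1)\le M/c$. Then $\dot\xi=M$ until the time $t_-$ at which $\xi=\xi_h-DM$, and $t_--t_1\ge\xi_h/(2M)$.

Inside the band, $g=O(M)$ and $\dot\xi=MY/\max_{[0,t]}Y$, so $|\ddot\xi|\le|g|\dot\xi=O(M^2)$. The band is therefore left at a time $t_+\le t_-+4D$, with $\dot\xi\ge M/2$ throughout. Consequently, on $(t_1,t_+]$,
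\[
\lambda\ge c'M\quad\text{for some }c'>0,\qquad \dot\lambda=O(M^2).
\]

\emph{Step 3: $g$ decreases in the band.} For $t_1+a_1<t\le t_+$, the identity $\ddot Y=A*\ddot Z$ gives
\[
\dot g(t)=E_t[\dot g-\dot\lambda]+E_t[(g-\lambda)^2]-\big(E_t[g-\lambda]\big)^2=E_t[\dot g]+O(M^2).
\]
The variance is $O(M^2)$ by Step 1. Moreover, $|\dot g|\le C$, because $\ddot Y(t)=\int\dot Z(t-a)\,dA(a)$ almost everywhere and $g$ is bounded by \eqref{eq:lotka}.

Apply Lemma~\ref{lem:avg} to $\dot g$ from $t_0=t_1+2a_1$. For $t\in[t_-,t_+]$, the elapsed time is at least of order $1/M$, so $\dot g$ oscillates by $O(M^2)$ on $[t-a_1,t]$. By \eqref{eq:g},
\[
\dot g(t)\int a\,p_t(a)\,da+O(M^2)=g(t)-E_t[g]=-E_t[\lambda]\le-c'M .
\]
Hence $\dot g<0$ on $[t_-,t_+]$. So $g$ has exactly one zero $t_2$ in $[0,t_+]$, where it passes from positive to negative.

Finally, $\xi(t_+-a_1)\ge\xi_h+(D-a_1)M>\xi_h$. Proposition~\ref{prop:basic}(iii) with $T=t_+$ gives $\sup Y=Y(t_2)$.
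\end{proof}

\subsection{Computation of the HOST Policy}

\begin{proof}[Proof of Theorem~\ref{thm:host}]
The first assertion follows from Propositions~\ref{prop:cert}, \ref{prop:lc} and~\ref{prop:small}.

For a cap $M$ covered by the theorem, $V_M$ is bounded, so the hypothesis of Proposition~\ref{prop:basic}(iii) holds at some $T$. It holds at the same $T$ for nearby caps $M'$. Thus $B^*(M')=V_{M'}(T)$, and $B^*$ is continuous. We have $B^*(M)\ge\ln(\xI^0/M)\to\infty$ as $M\to0$. In case (a), $B^*$ vanishes at the untested peak. The intermediate value theorem gives a cap with $B^*(M)=B$. By the first assertion, every policy other than $V_M$ within this stockpile has a peak above $M$.
\end{proof}

The optimal policy is thus found by solving the scalar equation $B^*(M)=B$, each evaluation of which takes one forward simulation.

\begin{Remark}
If $M\ge\xI^0$, HOST contains no sweep. During the campaign its rate is $u=\xT\dot Y/Y\le r\xT$, so it stays optimal under any daily capacity of at least $r\xT$. For SIDUR, this rate is $\xT(\beta\xS/N-\gamma)$, which is the BEST rate recomputed at every instant.
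\end{Remark}

\begin{Remark}
Case (b) does not use the exponential form of $s$. It needs only that $s$ is positive, integrable and $C^2$, with $s'<0$. It therefore covers finitely many groups with susceptibilities $c_k>0$ and infectivities $b_k>0$, under separable mixing and uniform testing. In that case $s(\xi)=\frac\beta N\sum_kb_kc_k\,x^0_{\mathtt S,k}\,e^{-c_k\beta\xi/N}$.
\end{Remark}

\section{Late Allocation Strategy for Testing}\label{sec:last}

Suppose that the stockpile is larger than the cap requires. We now determine how the surplus should be spent to prevent the most infections. Throughout this section, $A$ is log-concave, $0<M\le\infty$, and $B^*(M)\le B<\infty$. The value $M=\infty$ means that there is no cap.

\subsection{Computation of the LAST Policy}

Let $t_h$ be the time at which HOST reaches herd immunity. By Proposition~\ref{prop:lc}, $t_h\le t_2$. For $\tau\in[t_h,t_2]$, define
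\[
V^\tau(t)=\begin{cases}V_M(t),&t<\tau,\\ B,&t\ge\tau.\end{cases}
\]
Superscripts denote its trajectory. This policy respects the cap exactly when $\sup Y^\tau\le Me^B$, which holds for $\tau=t_2$ by Proposition~\ref{prop:lc}.

By Proposition~\ref{prop:basic}(iii)--(iv), the supremum is attained in a bounded interval, locally uniformly in $\tau$. It is therefore continuous in $\tau$, and we may set
\[
\tau^*=\min\big\{\tau\in[t_h,t_2]:\ \sup Y^\tau\le Me^B\big\}.
\]
The \emph{late allocation strategy for testing} (LAST) is $V^*=V^{\tau^*}$. It spends the remaining tests at herd immunity, unless the ensuing rebound would break the cap. In that case it waits for the first safe moment.

\begin{Theorem}\label{thm:last}
Let Assumption~\ref{as} hold, let $A$ be log-concave, and let $0<M\le\infty$ and $B^*(M)\le B<\infty$. Among all policies with peak at most $M$ and $V(\infty)\le B$, LAST is the unique minimizer of the final size.
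\end{Theorem}

\begin{proof}
Stars denote the trajectory of LAST. Let $V$ satisfy both constraints. We claim that there is an infection time $\eta_0\ge\xi^*(\tau^*)$, reached by both policies, such that
\begin{equation}\label{eq:claim}
K(t(\eta_0))\ge K^*(t^*(\eta_0)),
\end{equation}
and that equality forces $V=V^*$ on $[0,t^*(\eta_0))$.

\emph{Case $\tau^*=t_h$.} Take $\eta_0=\xi_h$, which is reached by Proposition~\ref{prop:basic}(iv). For $\eta<\xi_h$, \eqref{eq:dom} gives $t(\eta)\ge t^*(\eta)$ and
\[
V(t(\eta))\ge V(t^*(\eta))\ge V^*(t^*(\eta)).
\]
Since $F'>0$ there, \eqref{eq:K} proves the claim, including its equality case.

\emph{Case $\tau^*>t_h$.} By minimality and continuity, $Y^*(t_p)=Me^B$ at some maximizer $t_p$ of $Y^*$. We have $t_p\ge\tau^*$ because $Y^*$ is strictly increasing before $\tau^*$. By \eqref{eq:dom}, $\xi\le\xi^*$ on $[0,\tau^*]$. Let $T$ be the largest time in $[\tau^*,t_p]$ such that $\xi\le\xi^*$ on $[0,T]$.

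If $T<t_p$, then $\xi(T)=\xi^*(T)$ by continuity. If $T=t_p$, the two constraints and Proposition~\ref{prop:basic}(ii) give
\[
Me^B\ge Y(T)\ge Y^*(T)=Me^B .
\]
The policies then agree before $T$, and again $\xi(T)=\xi^*(T)$. With $\eta_0=\xi(T)$, the claim follows from Proposition~\ref{prop:basic}(ii).

\emph{Conclusion.} Beyond $\eta_0$ we have $F'<0$ and $V\le B=V^*$. Both $K$ and $K^*$ tend to zero, so \eqref{eq:K} and \eqref{eq:claim} give
\[
e^B\int_{\eta_0}^{\xi_\infty}|F'|\ \ge\ K(t(\eta_0))\ \ge\ K^*(t^*(\eta_0))\ =\ e^B\int_{\eta_0}^{\xi^*_\infty}|F'| .
\]
Hence $\xi_\infty\ge\xi_\infty^*$. If equality holds, then $V=V^*$ until infection time $\eta_0$, and $V=B$ afterwards. So $V=V^*$.
\end{proof}

\subsection{The Trade-Off Between Tests, Peak and Final Size}

For log-concave profiles, the two theorems decide which targets can be met together. A stockpile $B$, a cap $M$ and a bound on the final size are compatible if and only if $B\ge B^*(M)$ and the bound is at least $J(\xi^*_\infty)$.

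Without a cap, LAST is a single sweep at herd immunity. By \eqref{eq:K}, $\xi_\infty^*$ is then the root above $\xi_h$ of
\[
F(\xi_\infty^*)=(1-e^{-B})F(\xi_h).
\]
If $\tau^*>t_h$, the proof shows that the rebound after the sweep touches the cap exactly. This regime does not occur in SIR, where $\dot Y=(s(\xi)-\gamma)Y$ and so $t_2=t_h$.

\section{Evaluation of the Policies}\label{sec:eval}

\subsection{Comparison with Constant Testing}

COST chooses among the policies $V(t)=v\min\{t,T\}$, $t\ge0$, with $v\ge0$ and $T<\infty$. No stockpile is large enough to make their peak small.

\begin{Proposition}\label{prop:cost}
Let Assumption~\ref{as} hold with $A$ log-concave. Every such constant policy has peak at least $c_0$, where $c_0>0$ depends only on $A$ and $s$. The optimal peak under a stockpile $B>0$ is at most
\[
\max\Big\{\xI^0,\ \frac{(R_0-1)\xI^0+rW(0)\xS^0}{B}\Big\}.
\]
\end{Proposition}

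\begin{proof}
If the optimal cap satisfies $M>\xI^0$, then $B\le r(t_2-t_1)$ because $\dot Y/Y\le r$. Also $M(t_2-t_1)\le\xi_\infty$. The upper bound follows from Proposition~\ref{prop:basic}(iv) and $K(0)=(R_0-1)\xI^0/r$.

Now let a constant policy have peak $\pi$, and put $\mu=s_0\pi\int W$ and $\eta=\xi_h/4$. Since $j\le s_0\pi$ on $\mathbb R$, we have $e^{-V}K\le\mu$ at all times.

If $\xi(T)<2\eta$, then $V$ is constant between the infection times $2\eta$ and $\xi_h$. So \eqref{eq:K} gives $\mu\ge F(\xi_h)-F(2\eta)>0$.

If $\xi(T)\ge2\eta$, let $W_v(a)=\int_a^\infty A(b)e^{-vb}\,db\le W(a)$. Integrating \eqref{eq:model} gives, for $t\le T$,
\[
\xi-W_v(0)J(\xi)=\int_0^te^{-vt'}f(t')\,dt'-\int_0^tW_v(t-t')j(t')\,dt' .
\]
Both integrals lie in $[0,\mu]$. Let $q=J(2\eta)/J(\eta)=1+R_0^{-1/4}<2$. Evaluating at $\xi=2\eta$ and at $\xi=\eta$ yields $2\eta-\mu\le q(\eta+\mu)$, so $\mu\ge(2-q)\eta/(1+q)$.

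Neither lower bound involves $v$, $T$ or $\xI^0$.
\end{proof}

\subsection{SIDUR with the Exact Testable Population}

In the original model of \cite{niazi2021}, $A(a)=e^{-\gamma a}$ and $\xT=\xI+(1-\theta)P$. Here $P=\xS+\xU$, and $\xU=\xU^0+\gamma\xi$ counts the people who recovered undetected. The dynamics in terms of $V$ are still \eqref{eq:model}. With $Q$ the cumulative number of detections, the number of tests becomes
\[
\int u\,dt=Q(\infty)+(1-\theta)\int P\,dV .
\]
We use the right-hand side also for policies with sweeps.

\begin{Proposition}\label{prop:exact}
In this model, let $\beta$ and $\theta<1$ be constant and $R_0>1$. For any policy that uses finitely many tests and has peak at most $M$, some LAST policy with cap $M$ has the same final size and uses no more tests.
\end{Proposition}

\begin{proof}
We have $\xI+Q=\gamma F(\xi)$, and $P+\gamma F(\xi)$ is constant. So $P$ is a function of $\xi$ with a positive minimum at $\xi_h$. It follows that $B:=V(\infty)$ is finite, and $B\ge B^*:=B^*(M)$ by Theorem~\ref{thm:host}. Also, $Q(\infty)=\gamma F(\xi_\infty)$ is a strictly decreasing function of $\xi_\infty>\xi_h$.

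Put $M_0=\gamma F(\xi_h)$. With budget $B'\in[B^*,B]$, LAST detects $M_0-\min\{M,M_0\}e^{B^*-B'}$ people. For $B'=B^*$, this is at most $Q(t(\xi_h))\le Q(\infty)$. For $B'=B$, it is at least $Q(\infty)$ by Theorem~\ref{thm:last}. Choose $B'$ so that it equals $Q(\infty)$. The final sizes then agree.

By Fubini's theorem and \eqref{eq:dom},
\[
\int P\,dV\ \ge\ P(\xi_h)B+\int_0^{\xi_h}|P'(\eta)|\,V(t(\eta))\,d\eta
\ \ge\ P(\xi_h)B'+\int_0^{\xi_h}|P'(\eta)|\,V_M(\bar t(\eta))\,d\eta .
\]
The last expression is $\int P\,dV$ for LAST, which uses no tests after $t_h$.
\end{proof}

\subsection{Tests That Miss Latent Infections}

Consider the SEIR model in which only infectious people can be detected:
\[
\dot x_{\mathtt E}=s(\xi)\xI-\alpha\xE,\qquad \dot x_{\mathtt I}=\alpha\xE-\gamma\xI-\dot V\xI .
\]
The testable population is constant, and a sweep of size $\Delta$ multiplies $\xI$ by $e^{-\Delta}$.

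\begin{Proposition}\label{prop:latent}
Let $s_0>\gamma$, $\xE^0\ge0$ and $0<\xI^0\le M$. Testing only as needed to keep $\xI\le M$ minimizes $V(\infty)$ among all policies with peak at most $M$.
\end{Proposition}

\begin{proof}
We may assume that the untested peak exceeds $M$. The rule holds $\xI=M$ at the rate $\dot V=\alpha\xE/M-\gamma$, until the first time $t_2$ at which this would turn negative. That time is finite because $s\to0$. At $t_2$ we have $\alpha\xE=\gamma M$ and $\dot x_{\mathtt E}\le0$, so $\xi_2:=\xi(t_2)\ge\xi_h$. Without testing,
\[
\ddot x_{\mathtt I}+(\alpha+\gamma)\dot x_{\mathtt I}=\alpha(s(\xi)-\gamma)\xI,
\]
so $\xI$ does not rise after $t_2$. Again, bars denote this trajectory.

Let $\Phi(\xi)=\xE^0+\xI^0+J(\xi)-\gamma\xi$. Every policy satisfies $\xE+\xI+Q=\Phi(\xi)$. A policy with peak at most $M$ has $MV(\infty)\ge Q(\infty)$, with equality for the holding rule. It thus suffices to show $Q(\infty)\ge\bar Q(\infty)$ for bounded $V$. In infection time,
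\[
\frac{d\xE}{d\xi}\le s(\xi)-\frac{\alpha\xE}{\min\{M,\ \Phi(\xi)-\xE\}},
\]
with equality for the holding rule up to $\xi_2$.

If $\xi_\infty>\xi_2$, scalar comparison gives $\xE\le\bar x_{\mathtt E}$ at $\xi_2$. Hence $Q(\infty)\ge\Phi(\xi_2)-\bar x_{\mathtt E}(t_2)-M=\bar Q(\infty)$.

Suppose instead that $\xi_\infty\le\xi_2$. The sum $\xE+\xI=\Phi-Q$ converges and is integrable, so it tends to zero. It is at least $(\xE^0+\xI^0)e^{-V(\infty)}$ while $\xi\le\xi_h$, so $\xi_\infty>\xi_h$. As $\Phi$ decreases beyond $\xi_h$, we get $Q(\infty)=\Phi(\xi_\infty)\ge\Phi(\xi_2)\ge\bar Q(\infty)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under Assumption~\ref{as} and for log-concave profiles, the best use of a test stockpile is to wait, hold the epidemic at a cap, and spend any surplus in one sweep at or after herd immunity. For the peak alone and a large stockpile, log-concavity can be replaced by bounded support and variation. Together with Proposition~\ref{prop:exact}, this answers the closing question of \cite{niazi2021} for constant parameters and unrestricted daily capacity.

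Several cases remain open in the age-of-infection model: a daily capacity that binds, a general age-dependent test sensitivity, a time-varying infection rate, and tests targeted at particular groups. The model is also deterministic, so it excludes the elimination of a small outbreak by chance.

\end{document}
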